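# Recovering linear fast dynamics from the limit values of a singularly perturbed control problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a stable linear fast system with a bounded scalar control, and continuous payoffs that depend on one scalar output only. Order reduction is valid for all such payoffs exactly when the impulse response keeps its sign. When it changes sign and lies outside two explicit exceptional families, the limit values determine it up to sign and the unit of time. A minimal realization then cannot be replaced by a system of the same kind with fewer fast variables. There are no exceptions when the eigenvalues are real and the static gain is nonzero, and the exceptions are nowhere dense in every dimension $m\ge3$.

**Keywords:** singular perturbations, optimal control, limit occupational measures, order reduction, inverse problem

## 1. Introduction

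This paper asks how much of the fast dynamics survives the limit $\varepsilon\to0$ in the problem

$$\begin{aligned}&\text{maximize}\quad \int_0^1 c(z(t))\,dt\\ &\text{subject to}\quad \varepsilon\frac{dy}{dt}=Ay+bu,\qquad z=h\cdot y .\end{aligned}\tag{1.1}$$

Here $y\in R^m$, the eigenvalues of $A$ have negative real parts, $u\in[-1,1]$, and $c:R\to R$ is continuous. The model case is

$$\varepsilon\frac{dy_1}{dt}=-y_1+u,\qquad \varepsilon\frac{dy_2}{dt}=-2y_2+u,\qquad z=y_1-2y_2 .\tag{1.2}$$

With $c(z)=|z|$, it was posed by Veliov (1996) in a study of model simplification, and solved by Artstein (2002).

One passes to the limit in order to get a simpler model. Order reduction (see Kokotovic, Khalil and O'Reilly, 1986) retains a single number, the static gain, and it fails for (1.2). The variational limit of Artstein (2002) is correct, but it retains the entire fast equation. Is there anything in between? That is, can the fast equation be replaced by another one, preferably smaller, without changing the limit value of any payoff? One might expect so, since the limit values record only which distributions of the scalar $z$ can occur. They observe neither the control, nor the state, nor the order of events in time.

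We show that, as a rule, there is nothing in between within the class (1.1). Let $k(s)=h\cdot e^{As}b$ be the impulse response. If $k$ keeps its sign, order reduction is valid for every payoff. If $k$ changes sign and satisfies Hypotheses 2.1 and 2.2 below, then another system of the form (1.1), of any dimension, has the same limit values **if and only if its impulse response is $\pm\kappa k(\kappa s)$ for some $\kappa>0$** (Theorem 4.1).

The first hypothesis says that the sign pattern of $k$ does not recur. The second excludes certain responses with zero static gain and commensurable real exponents. Neither is imposed on the competing system, and every relative degree is allowed. Both hold for (1.2), and for every sign changing response with real eigenvalues and nonzero static gain.

Variational limits in terms of occupational measures were developed in Gaitsgory (1992), Artstein and Vigodner (1996), Vigodner (1997), Artstein (1999) and Gaitsgory and Leizarowitz (1999). Artstein and Leizarowitz (2002) proved that order reduction, suitably relaxed, is valid for a scalar fast variable, and Leizarowitz (2002) showed that this does not extend to vector fast variables. Artstein and Bright (2010) proved that periodic solutions suffice in the plane. These works proceed from the dynamics to the limit. For the opposite direction, the closest work we know of is Luo, Tran and Yu (2016), on recovering a potential from an effective Hamiltonian. We also note that the second moments of the input and the output of a linear system reveal only a hyperbolic convex hull of its Nyquist diagram, see Pates (2021).

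Section 2 introduces the limit measures and the hypotheses. In Section 3 we show that the limit values reveal the width, at each level near the top, of the highest peak that the output can make. The width of a peak does not determine its shape; the same obstacle arises in recovering a potential well from its periods, see Landau and Lifshitz (1976, §12). Section 4 overcomes it, using the transcendence theorem of Ax (1971), a residue argument, and a second invariant which is needed for (1.2).

## 2. The general setting

By a system we always mean a triple $(A,b,h)$ as in (1.1). We work on the fast scale $s=t/\varepsilon$, and write

$$L=\int_0^\infty|k(\sigma)|\,d\sigma,\qquad \gamma=\int_0^\infty k(\sigma)\,d\sigma,\qquad v(\sigma)=\operatorname{sign}k(\sigma).$$

The output generated by a measurable control $u:R\to[-1,1]$ is

$$z_u(s)=\int_0^\infty k(\sigma)u(s-\sigma)\,d\sigma .$$

These functions share a Lipschitz constant. If controls converge weak\*, their outputs converge locally uniformly.

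For a periodic $u$, let $\mu_u$ be the occupational measure of $z_u$ over one period. Let $M(k)$ be the closed convex hull of these probability measures, with respect to weak convergence.

DEFINITION 2.1 *Two systems are equivalent if, for every continuous $c$, their values in* (1.1) *have the same limit as $\varepsilon\to0$.*

By uniform approximation it suffices to test polynomials $c$. The next result is standard, see e.g. Gaitsgory (1992).

PROPOSITION 2.1 *For every initial state, the value of* (1.1) *converges to $\max\{\int c\,d\mu:\mu\in M(k)\}$. Systems with impulse responses $k$ and $\tilde k$ are equivalent if and only if $M(k)=M(\tilde k)$.*

Proof. Extend a control on $[0,\varepsilon^{-1}]$ in any way to the line. The actual output differs from $z_u(s)$ by at most $Ce^{-as}$, with $C$ and $a>0$ independent of the control. Hence the payoff differs from the average of $c(z_u)$ over $[0,\varepsilon^{-1}]$ by a uniformly small amount. Extending with period $\varepsilon^{-1}$ gives the upper bound, and using a fixed periodic control gives the lower bound. The second claim follows by separation of compact convex sets. ∎

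OBSERVATION 2.1 *The set $M(k)$ does not change when $k(s)$ is replaced by $\pm\kappa k(\kappa s)$, $\kappa>0$. It determines $L$ and $|\gamma|$, and hence whether $k$ changes sign.*

Proof. For the first claim, replace $u(s)$ by $\pm u(\kappa s)$. The number $L$ is the least upper bound of the supports of the measures in $M(k)$, and $|\gamma|$ is the largest of their means. Finally, $k$ changes sign if and only if $L>|\gamma|$. ∎

PROPOSITION 2.2 *Setting $\varepsilon=0$ in* (1.1) *gives the correct limit value for every $c$ if and only if $k$ keeps its sign. In that case the system is equivalent to one with a scalar fast variable.*

Proof. For $\varepsilon=0$ we have $z=\gamma u$, so the reduced value is the maximum of $c$ on $[-|\gamma|,|\gamma|]$. If $L=|\gamma|$, constant controls generate all the Dirac measures on $[-L,L]$. Then $M(k)$ consists of all probability measures on this interval, as it does for the response $Le^{-s}$. If $L>|\gamma|$, the payoff $\max(z-|\gamma|,0)$ has reduced value zero and a positive limit value. ∎

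To state the hypotheses for the sign changing case, put

$$r(T)=\int_0^\infty|k(\sigma)|\,|v(\sigma+T)-v(\sigma)|\,d\sigma,\qquad T\ge0 .\tag{2.1}$$

HYPOTHESIS 2.1 *The function $k$ changes sign on $(0,\infty)$, and $\liminf_{T\to\infty}r(T)>0$.*

HYPOTHESIS 2.2 *At least one of the following holds:*

(i) $\gamma\ne0$;

(ii) *there is no $a>0$ such that $k(s)$ is a polynomial in $e^{-as}$;*

(iii) *$k(0)\neq0$, and $k$ has a simple zero in $(0,\infty)$.*

PROPOSITION 2.3 *A sign changing $k$ satisfies Hypothesis* 2.1 *if it has finitely many sign changes, in particular if the eigenvalues of $A$ are real. For each $m\ge3$ there is an open dense set of systems on which every sign changing $k$ satisfies both hypotheses.*

Proof. If $v$ is eventually constant, then $r(T)$ is eventually a positive constant.

For the second claim, require that $\gamma\neq0$, that the eigenvalues be simple and all appear in $k$, and that only conjugate eigenvalues share a real part. Require also that the imaginary parts of two distinct, nonreal and nonconjugate eigenvalues never have an integer ratio. These conditions define an open dense set.

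If the rightmost eigenvalue is real, the first claim applies. Otherwise let $-a\pm i\omega$ be the rightmost pair, and suppose $r(T_j)\to0$ with $T_j\to\infty$. Along a subsequence, $v(\sigma+T_j)\to\operatorname{sign}\sin(\omega\sigma+\theta)$ almost everywhere, and this limit must equal $v$. Hence $k$ vanishes on a progression with step $\pi/\omega$. By the Vandermonde determinant, each number $e^{\lambda\pi/\omega}$, with $\lambda$ an eigenvalue, coincides with another such number. So every $\operatorname{Im}\lambda/\omega$ is a nonzero integer, which is impossible for $m\ge3$. ∎

## 3. Detecting the highest peak

From now on $k$ changes sign, at the points $0<\tau_1<\tau_2<\cdots$. By Observation 2.1 we may assume that $k\ge0$ on $[0,\tau_1]$. The same normalization applies to a second response $\tilde k$, and all objects associated with $\tilde k$ carry a tilde.

Define the *depth* of the output by

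$$x_u(s)=L-z_u(s)=\int_0^\infty|k(\sigma)|\,|u(s-\sigma)-v(\sigma)|\,d\sigma .\tag{3.1}$$

Call $u$ a *peak control* if $x_u(0)=0$, that is, if $u(-\sigma)=v(\sigma)$ for almost every $\sigma>0$. For such a control $x_u(-T)=r(T)$ for $T\ge0$, and the state at time $0$ is $y^*=\int_0^\infty e^{A\sigma}b\,v(\sigma)d\sigma$. Consider the entire functions

$$D(s)=L-h\cdot e^{As}y^*-\int_0^sk(\sigma)d\sigma,\qquad F(s)=D(s)+2\int_0^sk(\sigma)d\sigma .\tag{3.2}$$

For a peak control, $x_u=D$ on $[-\tau_1,0]$, and

$$x_u(s)=D(s)+\int_0^sk(s-\sigma)(1-u(\sigma))\,d\sigma\qquad(s\ge0).\tag{3.3}$$

Thus $D\le x_u\le F$ on $[0,\tau_1]$. The two bounds are attained by continuing with $u=1$ and with $u=-1$, respectively. Since $k=\frac12(F-D)'$, our aim is to recover $D$ and $F$.

LEMMA 3.1 *Let $n-1$ be the least multiplicity of the zeros $\tau_j$, so that $n$ is even. There is $\alpha>0$ such that $D(s)=\alpha s^n+O(|s|^{n+1})$ and, uniformly in $u$ and $s$,*

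$$x_u(s)+x_u(s+t)\ge(2\alpha-o(1))(t/2)^n\qquad\text{as }t\downarrow0 .\tag{3.4}$$

Proof. Put $\alpha=\frac2{n!}\sum_j|k^{(n-1)}(\tau_j)|$. The series converges, because the derivatives of $k$ decay exponentially and the number of zeros of $k$ in a unit interval is uniformly bounded.

Extend $v$ by $1$ to negative arguments. For $t>0$, (3.1) gives

$$D(t)=\int_0^\infty|k(\sigma)|\,|v(\sigma-t)-v(\sigma)|\,d\sigma .$$

This is at most $2\sum_j\int_{\tau_j}^{\tau_j+t}|k|$, and for small $t$ it is at least any prescribed finite part of that sum. By dominated convergence, $D(t)/t^n\to\alpha$. Since $D$ is analytic, the first claim follows.

Next, $z_u(s)+z_u(s+t)\le\int_0^\infty|k(\sigma)+k(\sigma+t)|d\sigma+\int_0^t|k|$. Hence the left side of (3.4) is at least

$$\int_0^\infty\big(|k(\sigma)|+|k(\sigma+t)|-|k(\sigma)+k(\sigma+t)|\big)\,d\sigma .$$

The integrand is nonnegative. For fixed $j$ and small $t$, it equals $2\min(|k(\sigma)|,|k(\sigma+t)|)$ on $(\tau_j-t,\tau_j)$. This interval contributes $\frac4{n!}|k^{(n-1)}(\tau_j)|(t/2)^n+o(t^n)$. Summing over arbitrarily large finite sets of indices gives (3.4). ∎

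Assume now Hypothesis 2.1. Then $r(T)>0$ for all $T>0$, since otherwise $v$ would be periodic. Fix $s_1\in(0,\tau_1/2)$ so small that $sD'(s)>0$ for $0<|s|\le2s_1$, and that the left side of (3.4) is at least $\alpha(t/2)^n$ for $t\le 2s_1$. Fix $x_0$ with

$$0<2x_0<\min\Big\{\inf_{T\ge s_1}r(T),\ D(s_1),\ \int_0^{s_1}|k|\Big\}.\tag{3.5}$$

A *test payoff* is a continuous $\varphi\ge0$ on $[0,\infty)$ which vanishes on $[x_0,\infty)$. Its least cost along a peak is

$$J(\varphi)=\inf\Big\{\int_{-s_1}^{s_1}\varphi(x_u(s))\,ds:\ u\text{ a peak control}\Big\}.$$

Decreasing $s_1$ does not affect $J(\varphi)$ when $\varphi$ is supported close enough to $0$.

For $\mu\in M(k)$ write $\langle\varphi,\mu\rangle=\int\varphi(L-z)\mu(dz)$ and $\mu[\delta]=\mu\{z>L-\delta\}$. The two quantities

$$\rho(\delta,\varphi)=\inf\Big\{\frac{\langle\varphi,\mu\rangle}{\mu[\delta]}:\mu\in M(k),\ \mu[\delta]>0\Big\},\qquad \Lambda(\delta)=\sup_{\mu\in M(k)}\mu[\delta]$$

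depend on $M(k)$ only. Note that $\mu[\delta]$ is affine and lower semicontinuous in $\mu$. Hence an upper bound on $\mu[\delta]$, by a constant or by a multiple of $\langle\varphi,\mu\rangle$, extends from the measures $\mu_u$ to all of $M(k)$.

PROPOSITION 3.1 *Suppose that Hypothesis* 2.1 *holds, and put $\ell(\delta)=2(\delta/\alpha)^{1/n}$. For every test payoff,*

$$\ell(\delta)\rho(\delta,\varphi)\to J(\varphi)\qquad\text{and}\qquad\Lambda(\delta)/\ell(\delta)\to0\qquad\text{as }\delta\to0 .$$

Proof. Let $u$ be periodic and $B=\{s:x_u(s)<\delta\}$. The terms $o(1)$ below refer to $\delta\to0$ and are uniform in $u$. By (3.4), two points of $B$ are either within $(1+o(1))\ell(\delta)$ of each other, or more than $2s_1$ apart. So $B$ splits into clusters of diameter at most $(1+o(1))\ell(\delta)$. Choose a point in each cluster. The intervals of radius $s_1$ around these points are disjoint.

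If $x_{u_j}(0)\to0$, a subsequence of $u_j$ converges weak\* to a peak control. Therefore the integral of $\varphi(x_u)$ over each of the intervals is at least $J(\varphi)-o(1)$. For the same reason, and since $r>0$ on $[2s_1,\infty)$, the distance between consecutive clusters tends to infinity. If $N$ is the number of clusters per unit time, we get

$$\mu_u[\delta]\le(1+o(1))\ell(\delta)N,\qquad\langle\varphi,\mu_u\rangle\ge(J(\varphi)-o(1))N,\qquad N=o(1).$$

This proves the second limit, and that $\liminf\ell(\delta)\rho(\delta,\varphi)\ge J(\varphi)$.

For the reverse inequality, take a peak control $u$ which nearly attains $J(\varphi)$. At an arbitrarily small cost we may assume that $u=1$ on some interval $[0,\eta]$. Let $u_T$ equal $u$ on $[-T,s_1]$ and $0$ elsewhere. By (3.1), replacing values of a control by $0$ leaves at least half of the depth. Thus $x_{u_T}(s)\ge r(-s)/2$ for $s\le-s_1$, and $x_{u_T}\ge D(s_1)/2$ on $[s_1,2s_1]$. For $s\ge2s_1$, (3.1) gives $x_{u_T}(s)\ge\int_0^{s_1}|k|$. All these bounds exceed $x_0$ by a fixed margin. On $[-s_1,s_1]$, the depth $x_{u_T}$ converges uniformly to $x_u$ as $T\to\infty$.

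Repeat $u_T$ periodically, let the period tend to infinity, and then let $T\to\infty$. We obtain

$$\rho(\delta,\varphi)\le\frac{\int_{-s_1}^{s_1}\varphi(x_u(s))\,ds}{\operatorname{meas}\{s\in[-s_1,s_1]:x_u(s)<\delta\}} .$$

Since $x_u=D$ near $0$, the denominator is asymptotic to $\ell(\delta)$. ∎

The next result is the reason why no hypothesis is needed on the competing system.

LEMMA 3.2 *If $k$ satisfies Hypothesis* 2.1 *and $M(\tilde k)=M(k)$, then $\tilde k$ satisfies Hypothesis* 2.1.

Proof. By Observation 2.1, $\tilde k$ changes sign. Fix a test payoff $\varphi$ for $k$ which equals $1$ on some $[0,x_1]$, $x_1>0$. By Proposition 3.1,

$$\rho(\delta,\varphi)\Lambda(2\delta)\to0 .\tag{3.6}$$

Suppose that $\liminf\tilde r(T)=0$. We contradict (3.6) in three steps. All objects in these steps belong to $\tilde k$, and we drop the tildes.

STEP 1. *There is $\theta>0$ such that, for all large $T$, the set $\{r<x_1/2\}$ occupies at least a fraction $\theta$ of $[0,T]$.*

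Write $k(\sigma)=\sigma^je^{-a\sigma}(p(\sigma)+o(1))$, where $p$ is a nonzero trigonometric polynomial with real frequencies. Let $R(T)$ be given by (2.1) with $\operatorname{sign}p(\sigma+T)$ in place of $v(\sigma+T)$. Every uniform limit of translates of $p$ is nonzero almost everywhere. By dominated convergence, $R$ extends continuously to the compact set of these limits, so $R$ is almost periodic. The same argument along subsequences gives $r(T)-R(T)\to0$. Hence $\inf R=0$, and the set $\{R<x_1/3\}$ has positive lower density.

STEP 2. *There is $c_1>0$ such that, for small $\delta$, the inequality $x_u(0)<\delta$ implies $x_u(-t)<r(t)+x_1/2$ for $0\le t\le T_1:=c_1\log(1/\delta)$.*

Put $\Delta(\sigma)=|u(-t-\sigma)-v(\sigma+t)|\le 2$. By (3.1),

$$x_u(-t)\le r(t)+\int_0^\infty|k|\Delta,\qquad\int_0^\infty|k(\sigma+t)|\Delta(\sigma)\,d\sigma<\delta .$$

The translates of $k$ span a finite dimensional subspace of $L^1(0,\infty)$, and $\|k(\cdot+t)\|\ge C^{-1}e^{-Ct}$ for some $C$. Take $c_1=1/(2C)$. Then $\int|f|\Delta\le C\delta^{1/2}$ for a unit vector $f$ of this subspace. The unit sphere is compact, and its elements are nonzero almost everywhere. So any weak\* limit of such functions $\Delta$, as $\delta\to0$, is zero. Hence $\int|k|\Delta\to0$ uniformly.

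STEP 3. Let $u$ be periodic, with $B=\{x_u<\delta\}$ nonempty, and put $B(T)=B+[-T,0]$. By the first two steps, $B(T_1)$ is a union of intervals of length $T_1$, in each of which $\{x_u<x_1\}$ occupies at least a fraction $\theta$. Passing to a maximal disjoint subfamily, we see that the density of $B(T_1)$ is at most $3\theta^{-1}\langle\varphi,\mu_u\rangle$.

Choose $c_2$ so that $T_2=c_2\log(1/\delta)$ satisfies $2\int_{T_2}^\infty|k|<\delta$ for small $\delta$. A bounded number of translates of $B(T_1)$ cover $B(T_2)$, so the density of $B(T_2)$ is at most $C'\langle\varphi,\mu_u\rangle$. Delete the complement of $B(T_2)$ from the time axis and close the gaps. This produces a new periodic control. Each point of $B$ keeps its past of length $T_2$, so its new depth is less than $2\delta$. Therefore

$$\mu_u[\delta]\le C'\Lambda(2\delta)\langle\varphi,\mu_u\rangle .$$

This gives $\rho(\delta,\varphi)\Lambda(2\delta)\ge1/C'$, contrary to (3.6). ∎

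For small $x>0$, let $s_-(x)<0<s_+(x)$ be the small solutions of

$$D(s_-(x))=x,\qquad F(s_+(x))=x .$$

Then $W(x)=s_+(x)-s_-(x)$ is the width at depth $x$ of the peak which descends fastest.

COROLLARY 3.1 *Suppose that $k$ satisfies Hypothesis* 2.1 *and $M(\tilde k)=M(k)$. After $\tilde k(s)$ is replaced by $\kappa\tilde k(\kappa s)$ with a suitable $\kappa>0$, we have $\tilde n=n$, $\tilde\alpha=\alpha$, and $\tilde J=J$ on test payoffs supported near $0$. Furthermore, for small $x$,*

$$s_+(x)-s_-(x)=\tilde s_+(x)-\tilde s_-(x).\tag{3.7}$$

Proof. By Lemma 3.2, Proposition 3.1 applies to both systems, with the same $\rho$. If $\varphi(0)>0$, then $J(\varphi)$ and $\tilde J(\varphi)$ are positive. Hence $\ell/\tilde\ell$ has a finite positive limit, and $\tilde n=n$. The rescaling replaces $\tilde D(s)$ by $\tilde D(\kappa s)$, so we can make $\tilde\alpha=\alpha$. Then $\tilde\ell=\ell$ and $\tilde J=J$.

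For a nonincreasing $\varphi$, the bound $x_u\le F$ shows that $J(\varphi)$ is attained by taking $u=-1$ after the peak. Thus $J(\varphi)=\int\varphi\,dW$, and (3.7) follows. ∎

## 4. Recovering the impulse response

We have to separate the two sides of the peak in (3.7). For general analytic functions this is impossible, but $D$ and $F$ are exponential polynomials, that is, finite sums of terms $Ct^je^{\lambda t}$. We use the following theorem of Ax (1971).

*If $g_1,\dots,g_l$, $l\ge1$, are holomorphic on a disc and linearly independent over $\mathbb Q$ modulo constants, then the field $\mathbb C(g_1,\dots,g_l,e^{g_1},\dots,e^{g_l})$ has transcendence degree at least $l+1$ over $\mathbb C$.*

LEMMA 4.1 *Let $f_1,\dots,f_N$, $N\ge3$, be exponential polynomials, and let $t_i(x)$ be holomorphic on a disc, with $f_i(t_i(x))=x$. Suppose that $t_1,\dots,t_N$ are linearly dependent over $\mathbb C$ modulo constants, while no $N-1$ of them are. Then each $f_i(t)$ is a polynomial in $t$, or a Laurent polynomial in a single exponential $e^{\lambda t}$.*

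Proof. After affine changes of the variables $t_i$ we may assume that $\sum t_i=0$. Let $a_1,\dots,a_\nu$ be a basis of the additive group generated by the exponents of all the $f_i$. If $\nu=0$ there is nothing to prove. Put

$$E_{ij}=e^{a_jt_i},\qquad X_i=(t_i,E_{i1},\dots,E_{i\nu}).$$

Then $x=P_i(X_i)$, where $P_i$ is nonconstant, polynomial in its first variable, and a Laurent polynomial in the others.

By Ax's theorem, the coordinates of each $X_i$ are algebraically independent. So $\mathbb C(X_i)$ has transcendence degree $\nu$ over $\mathbb C(x)$. The field $K=\mathbb C(X_1,\dots,X_{N-1})$ contains $X_N$. Ax's theorem, applied to the functions $a_jt_i$ with $i<N$, shows that $K$ has transcendence degree at least $(N-1)\nu$ over $\mathbb C(x)$. This is the largest possible value. Hence equality holds, and the fields $\mathbb C(X_i)$, $i<N$, are algebraically independent over $\mathbb C(x)$.

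Consider the $K$-vector space of algebraic (Kähler) differentials of $K$ over $\mathbb C(x)$, which has dimension $(N-1)\nu$. Put

$$\omega_i=(dt_i,\ dE_{i1}/E_{i1},\dots,dE_{i\nu}/E_{i\nu}),\qquad\nabla=(\partial_t,\ E_1\partial_{E_1},\dots,E_\nu\partial_{E_\nu}).$$

Since $dx=0$ in this space,

$$\nabla P_i(X_i)\cdot\omega_i=0,\qquad i=1,\dots,N,\tag{4.1}$$

and each vector $\nabla P_i(X_i)$ is nonzero. The $(N-1)(\nu+1)$ entries of $\omega_1,\dots,\omega_{N-1}$ span the space. So the relations (4.1) with $i<N$ generate all linear relations among them. But $\omega_N=-\sum_{i<N}\omega_i$, so (4.1) with $i=N$ is such a relation. It follows that all the vectors $\nabla P_i(X_i)$ are parallel. The ratios of the entries of $\nabla P_1(X_1)$ therefore lie in $\mathbb C(X_1)\cap\mathbb C(X_2)$, and so are algebraic over $\mathbb C(x)=\mathbb C(P_1(X_1))$.

Let $\Pi(\xi)=P_1(\xi_0,e^{\xi_1},\dots,e^{\xi_\nu})$ on $\mathbb C^{\nu+1}$. Since the coordinates of $X_1$ are algebraically independent, the ratios of the partial derivatives of $\Pi$ are algebraic functions of $\Pi$. Take a small ball on which one partial derivative does not vanish. There each connected level hypersurface has a constant normal direction, so it is part of a hyperplane on which $\Pi$ is constant.

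On such a hyperplane, either $\xi_0$ or a nonzero integer combination of $\xi_1,\dots,\xi_\nu$ is constant. Otherwise the hyperplane contains a line on which none of these is constant, and linear independence of the functions $t^je^{\lambda t}$ along that line forces $P_1$ to be constant. Thus the normal direction takes countably many values on the ball. Being continuous, it is constant. Hence $\Pi$ depends only on $\xi_0$, or only on one integer combination of $\xi_1,\dots,\xi_\nu$. This is the claim for $f_1$, and the assumptions are symmetric in the indices. ∎

LEMMA 4.2 *Suppose that* (3.7) *holds, $|\tilde\gamma|=|\gamma|$, and $k$ satisfies* (i) *or* (ii) *of Hypothesis* 2.2. *Then $\tilde D=D$.*

Proof. Suppose that $\tilde D\ne D$. Then $\tilde s_-\ne s_-$, and by (3.7) also $\tilde s_+\ne s_+$. All four functions tend to $0$ with $x$, so a linear relation among them modulo constants is an exact linear relation.

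Each of $D,F,\tilde D,\tilde F$ is a constant plus a nonzero real exponential polynomial with exponents in the open left half plane. It is therefore bounded on the positive axis and unbounded on the negative axis. So two of the four inverse functions can be proportional only with a positive factor. Since $s_-,\tilde s_-<0<s_+,\tilde s_+$, the only pairs which can be proportional are $(s_-,\tilde s_-)$ and $(s_+,\tilde s_+)$.

Collect proportional terms in (3.7). Neither pair cancels, so we get a relation with nonzero coefficients among pairwise nonproportional functions. Each of them belongs to a minimal dependent subfamily, which has at least three members. By Lemma 4.1 and the form of the exponents, each of $D,F,\tilde D,\tilde F$ has the form $Q(e^{-as})$, where the polynomial $Q$ and the rate $a>0$ may depend on the function.

CASE 1. Condition (ii) holds. Since $k=\frac12(F-D)'$, we have $k(s)=\sum C_je^{-\lambda_js}$ with distinct $\lambda_j>0$ and $C_j\ne0$. The definition of $D$ gives

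$$D(s)=L-\gamma+\sum_jC_je^{-\lambda_js}\int_0^\infty e^{-\lambda_j\sigma}(1-v(\sigma))\,d\sigma .$$

The integrals are positive, so every exponent of $k$ appears in $D$. Then $k$ is a polynomial in a single $e^{-as}$, a contradiction.

CASE 2. Condition (i) holds. For each of the four inverse functions $t(x)$, the function $\zeta=e^{-at}$ satisfies $Q(\zeta)=x$. Hence $x$ and the four functions $\zeta$ are meromorphic on one compact Riemann surface.

On this surface $dt=-d\zeta/(a\zeta)$ has only simple poles. Those at which $x$ is finite are the zeros of $\zeta$. They lie over the single value $x=Q(0)$, and their residues are negative. At a pole of $x$ of order $j$, the residue is $j/(a\deg Q)$.

The value $Q(0)$ is $L-\gamma$ for $D$ and $L+\gamma$ for $F$. These are different. So, where $x$ is finite, the poles of $ds_-$ are exactly the poles of $dW=ds_+-ds_-$ with positive residue, and the two residues are opposite. The same holds for $d\tilde s_-$, since $\tilde\gamma\neq0$. By (3.7), $ds_--d\tilde s_-$ has no poles where $x$ is finite.

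Its residues over $x=\infty$ are positive multiples of one real number, so by the residue theorem they vanish too. Thus $\operatorname{Re}(s_--\tilde s_-)$, a real combination of two functions $\log|\zeta|$, is single valued and harmonic on the whole compact surface. It is therefore constant, and $s_-=\tilde s_-$, a contradiction. ∎

The system (1.2) satisfies neither (i) nor (ii). To cover it we use test payoffs which are not monotone.

LEMMA 4.3 *In the situation of Corollary* 3.1, *after the rescaling, suppose that $k$ satisfies* (iii) *of Hypothesis* 2.2. *Then $\tilde D=D$.*

Proof. Here $n=\tilde n=2$ and $\beta:=2k(0)>0$.

STEP 1. *We have $\tilde k(0)>0$.*

We first show that $M(k)$ contains measures with atoms arbitrarily close to $L$. Start from $y=0$ and apply the control $v(-s)$ on $[-T,-\eta]$, with $\eta$ small and then $T$ large. At the end the depth is small, and $z'=h\cdot Ay+k(0)$ lies in $(0,\beta)$. So the feedback $u=-h\cdot Ay/k(0)$ is admissible for a positive time, and it holds $z$ constant. Afterwards steer the state back to $0$, which is possible by stability and local controllability within the controllable subspace. Repetition gives a periodic output whose occupational measure has an atom.

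Suppose now that $\tilde k(0)=0$, so that $\tilde k'(0)\ge0$. The depth in the second system then has a Lipschitz derivative, and

$$\tilde x_u''=-\tilde h\cdot\tilde A^2y-\tilde k'(0)u\ \ge\ -\tilde h\cdot\tilde A^2y-\tilde k'(0).$$

When the depth tends to $0$, the state tends to $\tilde y^*$, and the right side tends to $\tilde D''(0)=2\alpha$. So $\tilde x_u''\ge\alpha$ wherever $\tilde x_u<x_1$, for some $x_1>0$.

Let $I$ be an open interval of depths below $x_1/2$. A component of $\{\tilde x_u<x_1\}$ on which the depth enters $I$ has length bounded from below. By convexity, the depth spends at most $C|I|^{1/2}$ units of time in $I$ during this component. Hence every measure in $M(\tilde k)$ gives the depths in $I$ a mass at most $C'|I|^{1/2}$. This excludes atoms near $L$, a contradiction.

STEP 2. *A second invariant.*

By Step 1, what follows applies to both systems. Let $s_0(x)>0$ be the small solution of $D(s_0)=x$, and put $q(x)=D'(s_0(x))=2\sqrt{\alpha x}+O(x)$. Decrease $s_1$, and $x_0$ with it, so that $|k'|\le Ck$ and $D''\ge CD'$ on $[0,s_1]$ for one constant $C$.

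Let $u$ be a peak control. For almost every $s\in[0,s_1]$ with $x_u(s)<x_0$, (3.3) gives

$$x_u'(s)\le D'(s)+\beta+C\big(x_u(s)-D(s)\big)\le q(x_u(s))+\beta .$$

The second inequality holds because $s\le s_0(x_u(s))$ and $D'-CD$ is nondecreasing. Since $x_u(0)=0$ and $x_u(s_1)>x_0$, it follows that

$$\int_0^{s_1}\varphi(x_u(s))\,ds\ge\int_0^{x_0}\frac{\varphi(x)}{q(x)+\beta}\,dx .$$

The speed $q(x)+\beta$ is attained at any prescribed depth $x$ by using $u=1$ until time $s_0(x)$ and $u=-1$ afterwards, and the depth is then increasing on $[0,s_1]$. So, as a test payoff with integral $1$ concentrates at a small $x>0$, the cost $J(\varphi)$ tends to

$$V(x)=-s_-'(x)+\frac1{q(x)+\beta}.$$

Therefore $\tilde V=V$.

STEP 3. *The functions $W$ and $V$ determine $D$.*

Since $F'(0)=\beta$, the function $s_+$ is analytic at $x=0$. Hence

$$V(x)-W'(x)=\frac1{q(x)+\beta}-s_+'(x)=-\frac{2\sqrt{\alpha x}}{\beta^2}+O(x),$$

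and so $\tilde\beta=\beta$.

With $w=\sqrt x$, we have $s_0=\psi(w)$ and $s_-=\psi(-w)$ for one function $\psi$ analytic at $0$. Thus $s_0-s_-$ is twice the odd part, in $w$, of $W=s_+(w^2)-\psi(-w)$. Consequently the function

$$(s_0-s_-)'-V=\frac1q-\frac1{q+\beta}$$

is the same for both systems. The right side is strictly decreasing in $q>0$, so $\tilde q=q$. Since $s_0'=1/q$ and $s_0(0)=0$, we get $\tilde s_0=s_0$, and hence $\tilde D=D$. ∎

THEOREM 4.1 *Suppose that the impulse response $k$ of* (1.1) *satisfies Hypotheses* 2.1 *and* 2.2. *A system of the form* (1.1), *of any dimension and with impulse response $\tilde k$, has the same limit value for every continuous payoff if and only if*

$$\tilde k(s)=\pm\kappa\,k(\kappa s)\qquad\text{for some }\kappa>0 .$$

Proof. Sufficiency is contained in Observation 2.1. For necessity, normalize the signs, and rescale $\tilde k$ as in Corollary 3.1. Lemmas 4.2 and 4.3 give $\tilde D=D$. Then (3.7) gives $\tilde s_+=s_+$, so $\tilde F=F$. Finally $\tilde k=\frac12(\tilde F-\tilde D)'=k$. ∎

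COROLLARY 4.1 *Let $(A,b,h)$ be controllable and observable. Suppose that the eigenvalues of $A$ are real and $\gamma\ne0$, or that $m\ge3$ and the system lies in the open dense set of Proposition* 2.3. *Then one of the following holds.*

(a) *Order reduction is valid for every payoff.*

(b) *Every equivalent system has at least $m$ fast variables. Those with exactly $m$ are obtained from the given one by a linear change of coordinates, multiplication of $\varepsilon$ by a positive constant, and possibly the substitution $u\to-u$.*

Proof. Combine Propositions 2.2 and 2.3 and Theorem 4.1 with the uniqueness of minimal realizations, see Sontag (1998, Chapter 6). ∎

The theorem also applies to payoffs that depend on several outputs.

COROLLARY 4.2 *Let the output in* (1.1) *be $z=Hy\in R^p$. Suppose that the eigenvalues of $A$ are real, that $k(s)=He^{As}b$ has two linearly independent components, and that $Hb\ne0$ or $HA^{-1}b\ne0$. If another stable system with control $u\in[-1,1]$ and output in $R^p$ has the same limit value for every continuous $c:R^p\to R$, then its impulse response is $\pm\kappa k(\kappa s)$ for some $\kappa>0$.*

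Proof. At some positive time the Wronskian of the two components is nonzero. Hence $\lambda\cdot k$ has a simple positive zero for all $\lambda$ in a nonempty open subset of $R^p$. On a smaller nonempty open set, $\lambda\cdot k$ satisfies both hypotheses. For each such $\lambda$, Theorem 4.1 gives $\lambda\cdot\tilde k(s)=\pm\kappa\,\lambda\cdot k(\kappa s)$.

The number $\kappa$ is the ratio of an eigenvalue of $\tilde A$ to an eigenvalue of $A$, so there are finitely many choices of $\kappa$ and the sign. Each choice is valid on a linear subspace of vectors $\lambda$. These subspaces cover an open set, so one of them is $R^p$. ∎

REMARK 4.1 For (1.2), after the normalization of the sign, $k(s)=2e^{-2s}-e^{-s}$. It has one simple zero, at $\log2$, and $k(0)=1$, so Theorem 4.1 applies. Here $L=\frac12$, and

$$D(s)=\tfrac12(1-e^{-s})^2,\qquad F(s)=\tfrac12(1-e^{-s})(1+3e^{-s}),\qquad W(x)=\log\frac{3(1+\sqrt{2x})}{1+\sqrt{4-6x}} .$$

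The reduced model of (1.2) is $z=0$. Yet the limit distributions of $y_1-2y_2$ reveal that there are two modes, that their rates are in the ratio $1:2$, and with what weights they enter.

REMARK 4.2 Two families of sign changing responses are left undecided. The first consists of those with a recurrent sign pattern, such as the planar damped oscillators. The second consists of the polynomials in $e^{-as}$ with $\gamma=0$ which vanish at $0$ or have no simple positive zero. We know of no counterexample in either family. The proof also uses nonconvex payoffs, so we do not claim that convex payoffs alone determine the dynamics. Nor do we treat nonlinear competing models.
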